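# The Cost of Tracking Relativized Discrepancy in a Data Stream

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-David, Gehrke and Kifer measure change in a data stream by the relativized discrepancy $\phi$ between a fixed reference window and a sliding window. Over the family of all intervals they need quadratic time per point, and they ask whether the statistic can be updated faster. We answer this question for two windows of equal size $m$. We give a deterministic algorithm that maintains the exact value of $\phi$ in $m^{1/5+o(1)}$ amortized time per point. We then construct streams of discrete data on which the exponent $1/5$ cannot be improved in a *merge model*, which allows pruning by linear bounds and unlimited reuse of earlier work, and which contains our algorithm. This lower bound uses no hardness conjecture. For unrestricted algorithms, the same streams show that a smaller exponent would give truly subcubic online Boolean matrix-vector multiplication.

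## 1 Introduction

A user who monitors a data stream wants to know how large a change is and where it lies. Ben-David, Gehrke and Kifer [3] obtain both from one statistic. They compare a fixed reference window $X$ with a window $Y$ of the latest points. Writing $X(I)$ and $Y(I)$ for the fractions of the windows that fall in an interval $I$, they define

$$\phi=\sup_I\frac{|X(I)-Y(I)|}{\sqrt{\min\left\{\frac{X(I)+Y(I)}2,\ 1-\frac{X(I)+Y(I)}2\right\}}},$$

with $0/0=0$. The denominator makes $\phi$ sensitive to changes in regions of small probability.

It also makes $\phi$ expensive. For windows of size $m$, the Kolmogorov-Smirnov statistic is updated in [3] in time $O(\log m)$, while $\phi$ over intervals takes time $O(m^2)$. Faster incremental computation is left there as an open question. In this paper we study how far the bound can be lowered.

### 1.1 Computational Requirements

Both windows have size $m$, as in the experiments of [3]. A *slide* removes the oldest point of $Y$ and appends a new one. After each slide we want the exact value of $\phi^2$ and an interval that attains it. Data values may repeat and are accessed by comparisons. We make no assumption about their distribution. Time is measured on a RAM with $O(\log m)$-bit words.

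### 1.2 A Discussion of Natural Approaches

Each interval gives a point in the plane, namely its two counts, and $\phi$ is attained on the convex hull of these points. The method of Bernholt, Eisenbrand and Hofmeister [4] therefore recomputes $\phi$ in time $O(m)$. A convex lattice polygon in an $m\times m$ square has $O(m^{2/3})$ vertices [11], so storing hulls in a balanced tree lowers this to roughly $m^{2/3}$.

Going further is harder. One slide can replace polynomially many hull edges. It also translates other parts of the hull, and since the score is nonlinear, the best vertex of a translated part can change.

### 1.3 Our Contributions

Our algorithm takes $m^{1/5+o(1)}$ amortized time per slide (Theorem 3.1). In the merge model, we show that the worst-case cost of $m$ slides is $m^{6/5}$ up to logarithmic factors (Theorem 4.1). Outside that model we prove only a reduction (Theorem 4.2).

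Section 2 reduces the problem to one about two convex chains. Section 3 presents the algorithm, and Section 4 presents the model and the hard streams. Section 5 discusses related work. The longer proofs are in the appendices.

## 2 From Intervals to Convex Chains

Close the real line into a circle, so that intervals and their complements become *arcs*. An arc with $a$ points of $X$ and $b$ points of $Y$ has *score* $(a-b)^2/(a+b)$. Its complement has the same $|a-b|$, so the largest score equals $m\phi^2/2$. We unroll the circle into a periodic line. This is harmless, because adding a full turn to an arc cannot raise its score.

If $b>a$, adding points of $Y$ raises the score, so it suffices to consider open arcs with endpoints in $X$. For these we put $\varepsilon=1$. If $a>b$, it suffices to consider closed arcs with endpoints in $X$, and we put $\varepsilon=-1$. An arc is represented by the vector $(a,h)$ with *height* $h=\varepsilon(b-a)$. Its abscissa $a$ never changes. Within each of the two families we use the score $h^2/(2a+\varepsilon h)$ when $h>0$, and $0$ otherwise.

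**Definition 1 (pair).** A pair of size $n$ consists of two sets $P,Q\subset\mathbb Z^2$, each with distinct abscissae in a range of length $3n$. Every point of $P+Q$ has abscissa in $[n,5n]$, and satisfies $h\le a$ if $\varepsilon=-1$. An *update* adds $1$ or $-1$ to the heights of all points of $P$, or of $Q$, to the right of some threshold. The task is to maintain the best score in $P+Q$.

The abscissa of an arc is the difference $j-i$ of the cumulative $X$-counts at its ends, where we may take $0\le i<m$. For each power of two $n\le m$ and each multiple $c$ of $n$ in $[0,m)$, collect the arcs with $i\in[c,c+n)$ and $j\in[c+2n,c+5n)$. Cutting them at the last left endpoint writes their vectors as $P+Q$.

These pairs cover all arcs with $2\le a\le m$, and their sizes sum to $O(m\log m)$. A slide causes $O(1)$ updates to pairs of each size. It also changes $O(1)$ of the $O(m)$ arcs with $a\le1$, which we store directly. A tournament tree combines the results.

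For $A>0$, a point has score at most $A$ exactly when it lies on or below the concave curve
$$H_A(a)=\tfrac12\left(\varepsilon A+\sqrt{A^2+8Aa}\right).$$
We put $H_0=0$. The slopes of $H_A$ lie in $(0,2)$. Its tangent of slope $s$ is $h-sa=A\gamma(s)$ and touches it at $a=A\zeta(s)$, where

$$\gamma(s)=\frac{(2+\varepsilon s)^2}{8s},\qquad \zeta(s)=-\gamma'(s)=\frac{4-s^2}{8s^2}.\tag{1}$$

## 3 An Incremental Algorithm

Fix a pair of size $n$, and let $x$ be the largest power of two with $x^5\le n$. "Hull" means upper convex hull, edges are maximal segments, and length means horizontal length. The hull of $P+Q$ is obtained by merging the hull edges of $P$ and $Q$ in order of decreasing slope.

### 3.1 Technical preliminaries

We keep each of $P$ and $Q$ in a binary tree over dyadic ranges of abscissae, with heights stored as offsets. A node with two nonempty children stores its *bridge*, the edge of its own hull that joins the children. An update takes polylogarithmic time, and so does finding a maximizer of $h-sa$ [12, 14]. A node gets a new *version* when an update moves some but not all of its points. This happens to $O(\log n)$ nodes per update.

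A *cell* is a dyadic subinterval $I=(s^-,s^+]$ of $(0,2]$. We stop subdividing at the first width below $(3n)^{-2}$. The resulting *bottom* cells contain at most one possible edge slope. We write $P|I$ for the hull edges of $P$ with slope in $I$. The *chain* of $I$ is the merge of $P|I$ and $Q|I$.

**Definition 2 (name and key).** Start at the root of the tree of $P$. While the current node has no bridge with slope in $I$, move to the child that contains the maximizers of $h-sa$ for $s\in I$. The *name* of $P|I$ is the node and version at which we stop, and is empty if we reach a leaf. The *key* of $I$ consists of $I$ and the names of $P|I$ and $Q|I$.

A name determines $P|I$ up to a vertical translation, and its bridge is an edge of $P|I$. A key therefore determines the chain of $I$ up to translation. We store chains in the following structure.

**Lemma 3.1.** Consider immutable binary trees of depth $O(\log m)$ whose leaves hold $O(1)$ points with rational coordinates of $O(\log m)$ bits. A *join* creates a node from integer translates of two existing nodes, with all heights in the first smaller than all heights in the second. A *query*, given rationals $\alpha,\beta$ of $O(\log m)$ bits, returns a point of a node that minimizes $a-\alpha h^2-\beta h$. Both operations can be done in time $2^{O(\sqrt{\log m})}$.

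The points of positive height in a translated tree fill $O(\log m)$ subtrees and part of one leaf. One query per subtree tests whether any of them satisfies $h^2\ge A(2a+\varepsilon h)$. Scores are rationals of $O(\log m)$ bits, so bisection on $A$ finds a point of best score in time $2^{O(\sqrt{\log m})}$.

### 3.2 Refining the hull on demand

We keep a dictionary from keys to trees. The entry for a key holds all vertices of the chain after the first. A cell is *ready* if its chain is empty, if it is a bottom cell, or if its current key is in the dictionary.

We also keep a *search tree* whose leaves are cells that partition $(0,2]$.

- A *closed* leaf holds all vertices of its chain after the first.
- An *open* leaf holds only the last vertex and the *apex*, where the supporting lines of $P+Q$ with slopes $s^-$ and $s^+$ meet. An apex equal to the last vertex counts as a vertex.
- A leaf with an empty chain holds nothing.

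Each internal node is the join of its children. The first vertex of the root's chain is kept separately. Initially the root is an open leaf.

Suppose that an update moves a right part of $P$ (or $Q$) relative to the left part. Let $s_0$ and $s_1$ be the slopes of the hull edge joining these parts before and after the update, and let $S$ be the closed interval between them. For slopes outside $S$, the maximizing points and the edge vectors do not change. If the whole set moves, let $S=\emptyset$. We call RESET on the root and then REFINE.

**Algorithm 1: RESET($I$)**
```
1: if I is disjoint from S then return
2: if I is a bottom cell, or contains neither s0 nor s1, then
3:    replace the subtree of I by an open leaf
4: else
5:    if I is a leaf, give it two open children
6:    RESET both children and join them
```

**Algorithm 2: REFINE**
```
1: loop
2:    find a stored point of best score
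3:    if it is a vertex, or its score is 0, then return its score
4:    I <- the open leaf that has this point as its apex
5:    if I is ready then close I
6:    else
7:       descend from I through cells that are not ready, until
            reaching a cell J whose two children are ready
8:       join their chains and store the result under the key of J
9:       split I into two open leaves
10:   redo the joins on the path to the root
```

Connect the stored points in order, and extend this polygon to the left with slope $2$ and to the right with slope $0$. It lies on or above $P+Q$. When $\varepsilon=-1$, an apex satisfies $h<2a$, so its score is defined. If the best stored score is $A$, concavity puts the polygon on or below $H_A$. Hence REFINE returns the optimum, and a positive optimum comes with a vertex that attains it.

We call an execution of lines 7–9 a *split*. Each split creates one new dictionary entry. After every $x^4$ updates we discard everything and begin a new *run*. The main step of the analysis is the next lemma.

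**Lemma 3.2.** A run contains at most $n\log^{O(1)}(2n)$ splits.

A leaf is closed at most once. A split creates two leaves, and an update creates $O(\log n)$. A run therefore uses $n\log^{O(1)}m$ joins and queries. Since $n/x^4=O(n^{1/5})$, summing over the pairs of Section 2 gives the following.

**Theorem 3.1.** For a fixed reference window and a sliding window, both of size $m$, a deterministic algorithm reports $\phi^2$ and a maximizing interval after every slide. Initialization and $t$ slides take time
$$\left(m+t\,m^{1/5}\right)2^{O(\sqrt{\log m})}.$$
The space used is $m\,2^{O(\sqrt{\log m})}$.

## 4 Lower Bounds

### 4.1 The merge model

Our algorithm saves work in two ways. It dismisses many arcs with one linear bound, and it reuses a collection of arcs whose heights have all moved by the same amount. We now define a model that allows unlimited use of both.

In this section arcs are open, have endpoints in $X$, and are identified modulo the period. Their height is $h=b-a$. A *box* is the set of all arcs formed from a range of left endpoints and a range of right endpoints, provided that all of them have $a\ge2$.

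**Definition 3 (certificate).** Let $A$ be the current largest score. An arc $w$ is a *witness* for an arc $z$ if there are a box containing both and a line through the vector of $w$ such that:

- every vector of the box lies on or below the line;
- at the abscissa of $z$, the line lies on or below $H_A$.

A *certificate* is a set that contains a witness for every arc with $2\le a\le m$.

**Definition 4 (merge cost).** A *bundle* is a set of arcs with recorded heights. It is *current* if the recorded heights differ from the true ones by a common constant. A bundle whose arcs share a left endpoint, or share a right endpoint, is free. A *merge* forms the union of two available bundles, after shifting the recorded heights of each so that they agree on common arcs. Bundles remain available forever.

The *merge cost* of a stream is the least number of merges with which, after every slide, some available bundle is a current certificate.

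The model covers exhaustive search, divide and conquer over convex hulls, and branch and bound with linear bounds on boxes. It charges nothing for finding or checking witnesses, or for finding the best arc in a bundle. It also allows the whole stream to be known in advance.

**Theorem 4.1.** Let both windows have size $m$.

1. Every stream with $t$ slides has merge cost at most $(m+t\,m^{1/5})\log^{O(1)}m$.
2. For all large $m$, some stream with $m$ slides, in which values repeat, has merge cost $\Omega(m^{6/5}/\log m)$.

In online Boolean matrix-vector multiplication (OMv) [9], an $N\times N$ matrix is given and $N$ vectors then arrive one at a time. Each product must be returned before the next vector is seen.

**Theorem 4.2.** Suppose that for some $\nu>0$ an algorithm maintains $\phi^2$ for windows of size $m$, with repeated values allowed, in total time $m^{O(1)}+O(t\,m^{1/5-\nu})$ for $t$ slides. Then OMv can be solved in time $O(N^{3-\nu'})$ for some $\nu'>0$.

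### 4.2 The hard streams

Let $K$ be a large integer constant, and let $k$ be the largest multiple of $3$ with $100K^4k^5\le m$. Put $T=Kk^2$ and $\mu=K^2k$.

Fix a Boolean matrix $M$ with rows $0\le u<k$ and columns $j=(g,r)$, where $0\le g,r<k$. We call $g$ the *group* of $j$. Define

$$c(y)=\left(\frac{y^2-y}2,\ y\right),\qquad \bar y_g=T+100kg,\qquad y_j=\bar y_g+10r,$$

$$\lambda_u=1+\frac uk,\qquad A_u=2\mu+\lambda_u,\qquad \rho_{u,g}=\left\lfloor\frac{\lambda_u\bar y_g}2\right\rfloor,\qquad y_{u,j}=\frac{\lceil\lambda_uy_j\rceil}{\lambda_u}.$$

Note that $A\,c(y)$ has score $A$. Let $c_{u,j}$ be the lattice point obtained from $\lambda_uc(y_{u,j})$ by rounding its abscissa up and then adding $1-3M_{uj}$ to the abscissa.

For a row $u$ and a Boolean vector $v$ indexed by the columns, *configuration* $(u,v)$ is given by the points

$$p_j=2\mu\,c(y_j)-\mu\,c(\bar y_g)-(0,\ 1-v_j),$$
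$$q_{u',j}=\mu\,c(\bar y_g)+c_{u',j}+\left(0,\ \rho_{u,g}-\rho_{u',g}-80|u-u'|\right).$$

List the $p_j$ in order of $(g,r)$ and the $q_{u',j}$ in order of $(g,u',r)$, and start both lists at the origin. Each consecutive difference $(\Delta a,\Delta h)$ becomes an *atom*: a value that occurs $\Delta a$ times in $X$ and $\Delta a+\Delta h$ times in $Y$. The $p$-atoms run leftward from a center, and the $q$-atoms run rightward. One further atom at the far right, the *reservoir*, fills both windows to size $m$. The abscissae, and hence $X$, do not depend on $(u,v)$.

In configuration $(u,v)$, let $z_j$ be the arc with vector $p_j+q_{u,j}$. Put

$$L_y(a,h)=\left(y-\tfrac12\right)h-a,\qquad E_y=L_y-\frac{A_uy^2}2,\qquad E=\max_yE_y=\frac{h^2-A_u(2a+h)}{2A_u}.$$

Thus $E>0$ exactly when $(a-b)^2/(a+b)>A_u$.

**Lemma 4.1.** For large $k$, all atoms have positive multiplicities, and the following hold in configuration $(u,v)$.

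1. If $v_j=1$, then $E_{y_j}(z_j)\ge-3$. Moreover, $E(z_j)>0$ if $M_{uj}=1$, and $E(z_j)<0$ if $M_{uj}=0$.
2. Every nonempty arc other than the $z_j$ with $v_j=1$ has $E\le-18$.

In particular, the largest score exceeds $A_u$ if and only if $(Mv)_u=1$.

**Lemma 4.2.** There are $R=\Theta(k^3)$ and an ordered initial window with the following property. For any vectors $v^1,\dots,v^R$, revealed one at a time, at most $m$ slides take the window through $R$ rounds, where round $i$ visits all configurations $(u,v^i)$.

A round thus takes $O(k^2)$ slides on average, but it presents up to $k^3$ nearly optimal arcs. The ratio $k=\Theta(m^{1/5})$ is the source of both theorems.

## 5 Related Work

The statistic, the two-window scheme and the question studied here are from [3]. The reduction of interval problems to Minkowski sums is due to Bernholt, Eisenbrand and Hofmeister [4], and Huang et al. [10] apply it to multiscale change-point statistics. These algorithms are static. Tatti [14] adapts the dynamic hulls of Overmars and van Leeuwen [12] to ROC curves, whose points move as ours do. That work concerns one hull and an additive functional of it.

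Agarwal, Phillips and Venkatasubramanian [1] approximate convex discrepancy functions by linear ones. Bounding an unexplored part of a hull by its apex is a familiar step in sandwich algorithms [13] and in optimized rule mining [8]. Memoizing on pairs of nodes follows Bryant [5]. Lemma 3.1 uses common tangents to well-separated sets, which are studied in [6]. The merge model is in the spirit of Fredman's semigroup model [7].

Henzinger et al. [9] conjectured that OMv has no truly subcubic algorithm. In view of the recent algorithms for 3SUM and APSP [2], we state Theorem 4.2 only as a reduction. None of our results assumes the conjecture.

## 6 Conclusions and Future Work

For equal windows, $\phi$ over intervals can be maintained in $m^{1/5+o(1)}$ amortized time, and this exponent is optimal in the merge model. Our lower bounds concern the exact value on streams with repeated values. They do not cover approximation, comparison with a single fixed threshold, or random data. We have also not treated unequal windows or the companion statistic $\Xi$ of [3].

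## A Proof of Lemma 3.1

A polynomial $f(h)$ of degree at most two *touches* a point set if the minimum of $a-f(h)$ over the set is $0$. The *range* of a set is the smallest interval containing its heights.

Let $S_1,S_2,S_3$ have disjoint ranges, in this order. We first find a polynomial that touches all three. For fixed $\alpha$, the difference between the minima of $a-\alpha h^2-\beta h$ over $S_1$ and over $S_3$ is continuous and strictly increasing in $\beta$, and unbounded in both directions. So a unique $f_\alpha$ with quadratic coefficient $\alpha$ touches $S_1$ and $S_3$.

Comparing values at contact points shows that $f_\alpha-f_{\alpha'}$ has a zero $h_1$ in the range of $S_1$ and a zero $h_3$ in the range of $S_3$. It therefore equals $(\alpha-\alpha')(h-h_1)(h-h_3)$. Hence $\min_{S_2}(a-f_\alpha(h))$ is continuous and strictly increasing in $\alpha$, and unbounded in both directions. Its root gives the required polynomial.

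Each of these roots is determined by two or three contact points and is a rational of $O(\log m)$ bits. Nested bisection with rational reconstruction finds the polynomial exactly, using $O(\log^2m)$ queries to the three sets.

Let $d=\lceil\sqrt{\log m}\rceil$. When a node is created, partition its points among its nonempty descendants $d$ levels down, stopping early at leaves. For every triple of parts, store the touching polynomial and three contact points. This takes $O(8^d\log^2m)$ queries to existing nodes.

To answer a query at a node with fewer than three parts, recurse into them. Otherwise, choose the constant term of $f(h)=\alpha h^2+\beta h+\text{const}$ so that $f$ touches the set of stored contact points. Call a part *safe* if $f\le f'$ on its range for some polynomial $f'$ stored for a triple containing it. A safe part cannot improve on the best contact point.

Suppose that three parts are unsafe, and let $f'$ be their polynomial. In each of the three ranges, $f-f'$ is nonpositive at the contact point and positive somewhere. So it is a nonzero polynomial of degree at most two with three zeros, which is impossible.

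We therefore recurse into at most two parts, after $O(8^d)$ work. The recursion has depth $O(\sqrt{\log m})$. An integer translation changes $\beta$ by an integer multiple of $2\alpha$, so all numbers keep $O(\log m)$ bits. Both time bounds follow. □

## B Proof of Lemma 3.2

We may assume that $x$ exceeds a large constant. The notation $\tilde O$ hides powers of $\log n$. Time counts updates, and a bound "per update" is an average over the $x^4$ time steps of a full run. We must prove a bound of $\tilde O(x)$ splits per update.

### B.1 The effect of one update

**Lemma B.1.** After an update, the hull edges of the updated set whose slopes lie in $S\setminus\{s_1\}$, at distance more than $\rho$ from $s_0$, have total length at most $1/\rho$.

*Proof.* Let $a_L(s)$ and $a_R(s)$ be the abscissae of maximizers of $h-sa$ in the left and right parts. The right maximum minus the left maximum has derivative $a_L(s)-a_R(s)$. It vanishes at $s_0$ before the update and at $s_1$ after it. Hence $\int_S(a_R-a_L)\,ds=1$.

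Suppose that $s_1<s_0$; the other case is symmetric. If any of the edges in question exist, then $(s_0-\rho,s_0)\subset S$. These edges belong to the left part, and they lie between $a_L(s)$ and $a_R(s)$ for every $s$ in that interval. □

Denote a split by $(I,J)$, as in Algorithm 2. Two kinds contribute only $\tilde O(n)$ in a run, and we discard them.

- The key of $J$ has only one nonempty name. There are $\tilde O(n)$ names, and each belongs to at most one cell of each width.
- No interval $S$ has yet met $I$. Such a cell contains a slope of an initial hull edge and is split at most once in this way.

Let $s_J$ be a fraction of least denominator in $J$. Classify the remaining splits by the width $\beta$ of $I$, the width of $J$, and the power of two $\ell$ for which the denominator of $s_J$ lies in $[\ell,2\ell)$. There are $\tilde O(1)$ classes, so we fix one. A cell with the given width of $J$ and the given $\ell$ is called an *$\ell$-cell*. Two facts are immediate:

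- An interval of width $\rho$ contains $O(1+\rho\ell^2)$ of the fractions $s_J$ of $\ell$-cells.
- An edge with slope in an $\ell$-cell has length at least $\ell$.

Put $\tau=x\ell$. For a given update, call a cell meeting $S$ *central* if it contains $s_1$ or meets $[s_0-1/\tau,\ s_0+1/\tau]$, and *outer* otherwise. Lemma B.1 gives:

$(*)$ After the update, the outer cells together contain at most $x$ $\ell$-cells in which the updated set has an edge.

Charge a split to the last update whose $S$ met $I$. The splits charged to one update have distinct cells $I$, and by $(*)$ at most $x$ of these cells are outer.

**The case $\ell\le x^2$.** All but three central cells of width $\beta$ lie within an interval of width $2/\tau$. Only $O(1+\ell^2/\tau)=O(x)$ of them contain an $\ell$-cell. This settles the case.

For $\ell>x^2$, divide the run into *epochs* of $t_0=\max(n/\ell,x^2)$ updates. Bridges at the same depth occupy disjoint ranges, and an update creates $O(\log n)$ versions. So $\ell$-cells have $\tilde O(t_0)$ names in total during an epoch.

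Call an $\ell$-cell *heavy* in an epoch if it has more than $x$ names. A cell with $e\le x$ names has at most $xe$ keys, so the cells that are not heavy account for $\tilde O(x)$ splits per update. From now on we count only splits with $J$ heavy. There are $\tilde O(t_0/x)$ heavy cells in each epoch.

**The case $\ell>x^3$.** There are $\tilde O(x)$ heavy cells, and each receives at most one entry per update. This settles the case.

### B.2 Where splits occur

It remains to treat $x^2<\ell\le x^3$. Refine the class by fixing the power of two $\sigma$ with $s_J(2-s_J)\in[\sigma,2\sigma)$. Since $s_J$ has denominator below $2\ell$, we have $\sigma\ge1/(4\ell)$. Set

$$\kappa=\frac\sigma n,\qquad \delta=\kappa\tau,\qquad t_1=\frac{x^3}\ell,\qquad r=\frac\ell{x^2}.$$

Then $t_1r=x$, $\delta=O(\sigma/x)$ and $\delta\tau=\Omega(1/t_1)$. Each epoch has $\tilde O(xt_1)$ heavy cells.

An update has $O(t_1)$ central cells of any given width at least $\delta$. The charging above therefore settles $\beta>\delta$, and we assume $\beta\le\delta$. Cells of width $\delta$ are called *sectors*.

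Let $A_t$ be the optimum of the pair at time $t$. Let $g_t(s)$ be the maximum of $h-sa$ over $P+Q$, and let $Z_t(s)$ be the abscissa of the leftmost maximizer. The *slope of a split* is the upper endpoint of $I$.

**Lemma B.2.** Consider a split at time $t$ with slope $s$.

1. For every $\rho\ge\beta$, the abscissae of the maximizers in $P$ at time $t$, for slopes in $[s-\rho,s+\rho]$, differ by $O(\rho/\kappa)$. The same holds for $Q$.
2. For another split in the same sector, at time $t'$ with slope $s'$,
$$|Z_t(s)-Z_{t'}(s')|=\Theta\!\left(\frac{|s-s'|}\kappa\right)\pm O\!\left(\frac{\beta+|t-t'|/n}\kappa\right).$$

*Proof.* Within distance $\sigma/10$ of the sector, formula (1) gives $\gamma''/\zeta=\Theta(1/\sigma)$ and $\zeta/\gamma=O(1/\sigma)$. Each of $\gamma,\zeta,\gamma''$ varies there by at most a constant factor.

Let $A'\ge A_t$ be the score of the apex that caused the split. Both ends of the chain of $I$ lie on or below $H_{A'}$. So the tangent to $H_{A'}$ at the apex has a slope $s^*$ in the closure of $I$. The apex has abscissa $A'\zeta(s^*)=\Theta(n)$, and thus $A'\gamma''=\Theta(1/\kappa)$. The supporting line of slope $s$ passes through the apex, so
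$$A'\gamma(s)\ge A_t\gamma(s)\ge g_t(s)=A'\gamma(s^*)-(s-s^*)A'\zeta(s^*)\ge A'\gamma(s)-O(\beta^2/\kappa).$$
In particular, $(A'-A_t)\zeta(s)=O(\beta^2/(\kappa\sigma))=O(n/x^2)$. We conclude that

$$A_t\gamma''=\Theta(1/\kappa),\qquad 0\le A_t\gamma(s)-g_t(s)=O(\beta^2/\kappa).\tag2$$

The function $G(y)=g_t(s+y)-A_t\gamma(s)+yA_t\zeta(s)$ is convex. It is at most $O(y^2/\kappa)$ for $|y|\le\sigma/10$, and $G(0)\ge-O(\beta^2/\kappa)$. For $\beta\le\rho\le\sigma/20$, convexity gives $|G|=O(\rho^2/\kappa)$ on $[-2\rho,2\rho]$. Its subgradients on $[-\rho,\rho]$ are therefore $O(\rho/\kappa)$.

This says that the maximizers in $P+Q$ for these slopes have abscissa $A_t\zeta(s)\pm O(\rho/\kappa)$. The maximizers in $P$ and in $Q$ both move left as the slope grows, so part 1 follows. For $\rho>\sigma/20$ it is trivial, because $\rho/\kappa=\Omega(n)$.

For part 2, use $|g_t-g_{t'}|\le|t-t'|$ and apply (2) to both splits. This gives $|A_t-A_{t'}|\gamma(s)=O(|t-t'|+\beta^2/\kappa)$, and so
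$$|A_t-A_{t'}|\,\zeta(s')=O\big((\beta+|t-t'|/n)/\kappa\big).$$
Now substitute $Z_t(s)=A_t\zeta(s)\pm O(\beta/\kappa)$ and the same estimate for the second split. Finally, $A_t|\zeta(s)-\zeta(s')|=\Theta(|s-s'|/\kappa)$ by (2). □

### B.3 Reduction to flat cells

Divide each epoch into *periods* of $t_1$ updates. For each sector, cut time at the start of every period and at every update whose $S$ meets the sector. The splits in the sector between consecutive cuts form a *batch*. Within a batch, the edges and maximizing points for slopes in the sector are fixed, and the cells $I$ are distinct.

**Claim.** Discarding $O(r)$ splits from every batch discards $\tilde O(x)$ splits per update.

A batch has at most as many splits as its sector has heavy cells. So the batches that begin a period contain $\tilde O(xt_1)$ splits per period. Every other batch begins at an update that meets its sector. The $O(t_1)$ central sectors of this update contribute $O(t_1r)=O(x)$ discarded splits, and the outer sectors contribute at most $x$ by $(*)$. This proves the claim.

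A *block* is a node of the tree of $P$ or $Q$ whose range has length $\tau$. Fix a nonempty batch. By Lemma B.2(1), the edges with slopes in its sector have total length $O(\tau)$, so $O(1)$ of them join different blocks. Discard the splits whose $I$ contains the slope of such an edge. These slopes divide the other splits into $O(1)$ *parts*. Throughout the slope range of a part, the maximizers stay in one block $U$ of $P$ and one block $V$ of $Q$.

Let $C$ be a large constant. If the slopes of a part all lie within $C(\beta+t_1/n)$ of each other, the part has $O(1+\ell^2t_1/n)=O(r)$ splits, and we discard it.

In any other part, each split has a companion whose slope differs from its own by at least $\frac C2(\beta+t_1/n)$. Let $W$ be the smallest interval containing their two cells $I$. Their times differ by less than $t_1$, and the maximizing points are fixed during the batch. By Lemma B.2(2), the edges with slope in $W$ therefore have total length $\Omega(|W|/\kappa)$. At least half of this length belongs to the hull of $U$ or to the hull of $V$.

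Accordingly, for a small constant $c>0$, call an $\ell$-cell *flat* for a block version if it lies in an interval $W$ such that:

- $|W|\ge t_1/n$;
- the hull edges of the block with slope in $W$ have total length at least $c|W|/\kappa$.

In every remaining split, $J$ is flat for $U$ or for $V$.

Any finite family of intervals has a subfamily with the same union that covers no point more than twice. Apply this to the intervals $W$ of one block version. The block has length $\tau$, so the chosen intervals have total width $O(\kappa\tau)=O(\delta)$. Each has width at least $t_1/n=\Omega(\ell^{-2})$. Hence

$$\text{a block version has }O(\delta\ell^2)\text{ flat }\ell\text{-cells}.\tag3$$

### B.4 Counting the remaining splits

Divide each epoch into *phases* of $x$ updates. We show that a phase contains $\tilde O(x^2)$ remaining splits.

The names of $J$ are nodes within $U$ and $V$. So $J$ and the versions of these blocks determine the key, and each key is created once. By Lemma B.2(2), the values $Z_t(s)$ of the splits in one sector and one phase differ by $O(\delta/\kappa+x/\sigma)=O(\tau)$. Within a phase, therefore, $J$ and either block leave $O(1)$ choices for the other block.

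Suppose first that one of the two block versions was created during the phase, and charge the split to the later one. That version has edges in at most $x$ $\ell$-cells. For each of them there are $O(1)$ choices of the other block, whose version must be the one in force when the later version was created. An update creates at most one block version, so there are $O(x^2)$ such splits.

Now suppose that both versions predate the phase. By symmetry, it suffices to count the pairs $(J,U)$ that occur with $J$ flat for $U$. For a sector $D$, take the leftmost maximizers in $P$ at the times and slopes of its splits in the phase. Let $F_D$ be the smallest interval containing their abscissae, and let $\Lambda_D$ be its length.

Let $C'$ be a large constant. If $\Lambda_D\le C'r\tau$, then $D$ uses $O(r)$ blocks $U$. Since $J$ is heavy, all such sectors give $\tilde O(r\cdot xt_1)=\tilde O(x^2)$ pairs.

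Suppose instead that $\Lambda=\Lambda_D>C'r\tau$. Let $(t,s)$ and $(t',s')$ give the left and right ends of $F_D$. Put $\rho=c'\kappa\Lambda$, where $c'$ is a small constant and $C'\ge1/c'$, so that $\rho\ge\delta$. Let $p\in P$ be a maximizer for slope $s-\rho$ at time $t$, and let $p'\in P$ be a maximizer for slope $s'+\rho$ at time $t'$.

By Lemma B.2(1), $p$ lies in the left third of $F_D$ and $p'$ in the right third. Let $d\ge\Lambda/3$ be their horizontal distance. Their height difference is at most $(s-\rho)d$ at time $t$, and at least $(s'+\rho)d$ at time $t'$. It has changed by at least $\rho d$. Hence $\Omega(\kappa\Lambda^2)$ updates of the phase have their threshold in $F_D$.

Among these long intervals $F_D$, choose a subfamily with the same union that covers no point more than twice. It satisfies $\sum\Lambda_D^2=O(x/\kappa)$, and therefore $\sum\Lambda_D=O(x/(\kappa r\tau))$. The union meets $O(x/(\kappa r\tau^2))$ blocks. By (3), the number of pairs $(J,U)$ is

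$$O\!\left(\frac{x}{\kappa r\tau^2}\cdot\kappa\tau\ell^2\right)=O(\ell/r)=O(x^2).$$

This completes the proof. □

## C Proof of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Subtracting consecutive points gives the following table. For large $k$, each entry is correct up to a factor $1+O(1/K)$, with an absolute implied constant.

| Atom | $\Delta h$ | $\Delta a/\Delta h$ |
|---|---|---|
| first on either side | $\mu T$ | $T/2$ |
| $p$, within a group | $20\mu$ | $T$ |
| $p$, between groups | $80\mu k$ | $T$ |
| $q$, same group and row | between $10$ and $21$ | $T$ |
| $q$, same group, between rows | $T/(2k)$ | $T$ |
| $q$, between groups | $100\mu k$ | $T$ |

All multiplicities are thus positive, and the reservoir holds at least half of each window.

An arc that avoids the reservoir and lies on one side of the center has $0\le h\le2.1a/T$ and $a\le0.6\mu T^2$. Its score is at most $1.4\mu$. An arc containing the reservoir has $|h|\le3\mu T$ and $a+b\ge m\ge100\mu T^2$, so its score is smaller still. Nonempty arcs of these two kinds have $E\le-0.15(a+b)\le-18$.

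Every other arc has a vector $p_j+q_{u',j'}$. Let $g$ and $g'$ be the groups of $j$ and $j'$. The maximum of $E_y$ is attained at $y=h/A_u\in[T/2,2T]$, so we consider only $y$ in this range. Put $d=|y-\bar y_{g'}|$. The identity $L_y(c(y'))=y^2/2-(y-y')^2/2$ gives
$$E_y=\Phi+\Psi-(1-v_j)\left(y-\tfrac12\right),$$
where

$$\Phi=-\mu(y-y_j)^2+\frac\mu2(y-\bar y_g)^2-\frac\mu2d^2,$$

$$\Psi=\frac{\lambda_{u'}-\lambda_u}2y^2-\frac{\lambda_{u'}}2(y-y_{u',j'})^2+e+\left(y-\tfrac12\right)\left(\rho_{u,g'}-\rho_{u',g'}-80|u-u'|\right).$$

Here $e\in(1,2]$ if $M_{u'j'}=1$, and $e\in(-2,-1]$ otherwise.

If $g=g'$, then $\Phi=-\mu(y-y_j)^2$. If $g\ne g'$, use the inequalities
$$(y-\bar y_g)^2\le\tfrac32(y-y_j)^2+3(10k)^2,\qquad (y-y_j)^2+d^2\ge\tfrac12(90k)^2.$$
They give $\Phi\le-800\mu k^2-\mu d^2/4$. In both cases $\Phi\le0$, and $\Phi\le-\mu d^2/4$ whenever $d>20k$.

**Case 1: $u'\ne u$.** Since $|y^2-(y-\frac12)\bar y_{g'}|\le2T(d+1)$ and $y-\frac12\ge T/3$, we have
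$$\Psi\le|u-u'|\left(\frac{T(d+1)}k-\frac{79T}3\right)+2.$$
If $d\le20k$, this is at most $-5T+2$. If $d>20k$, then $\Psi\le T(d+1)$ while $\Phi\le-5KTd$. Either way $E_y\le-18$.

**Case 2: $u'=u$ and $j'\ne j$.** Here $\Psi=e-\lambda_u(y-y_{u,j'})^2/2$. If $g\ne g'$, the bound on $\Phi$ suffices. If $g=g'$, then $|y_j-y_{u,j'}|\ge9$ gives $E_y\le2-81/4<-18$.

**Case 3: $u'=u$ and $j'=j$.** If $v_j=0$, then $E_y\le2-T/3\le-18$. If $v_j=1$, then $E\le e$ and $E_{y_j}\ge e-\frac12$. This proves part 1 and completes part 2. □

*Proof of Lemma 4.2.* Every round begins and ends in configuration $(0,\mathbf 1)$.

To install $v$, remove one point from the atom that ends at $p_j$, for every $j$. Reinsert it in the same atom if $v_j=1$, and in the next atom outward if $v_j=0$. (After the last $p$-atom comes the reservoir.) To undo this, remove one point from that next atom, and reinsert it there if $v_j=1$ and in the original atom otherwise.

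Between these two operations, step $u$ from $0$ to $k-1$ and back, exchanging points between the $q$-atoms and the reservoir. The step between $u$ and $u+1$ changes only the following $Y$-multiplicities:

- the first $q$-atom, by $O(k)$;
- each atom between groups, by $O(1)$;
- in each group, the atom between rows $u$ and $u+1$, by $160$.

A round thus consists of $O(k^2)$ moves, and the sequence of removals does not depend on $v$. The removals per round compare with the initial $Y$-multiplicities as follows.

| Atom | Removals per round | Initial multiplicity |
|---|---|---|
| first $q$-atom, reservoir | $O(k^2)$ | $\Omega(k^5)$ |
| $q$-atom between groups | $O(k)$ | $\Omega(k^4)$ |
| any other atom used | $O(1)$ | $\Omega(k^3)$ |

So for some $R=\Theta(k^3)$, the initial window contains enough points for all removals of $R$ rounds. Order it so that its oldest points are these removals, in sequence. Each move is then a slide, and there are at most $m$ of them. □

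## D Proof of Theorems 4.1 and 4.2

*Proof of Theorem 4.1(1).* Run the algorithm on the pairs with $\varepsilon=1$. To each node of a search tree or dictionary tree, associate the arcs of the true vertices that it holds.

If one of the two sets has no edge in the node's cell, these arcs share an endpoint and form a free bundle. Otherwise, a reused dictionary entry or a subtree kept by RESET represents the same arcs as before, with heights shifted by a constant. Each join thus costs at most one merge. Adding first vertices and combining the pairs in the tournament tree costs $O(m\log m)$ merges initially and $O(\log^2m)$ per slide.

Each pair is a box. Every side of the polygon in Section 3.2 lies on a supporting line of $P+Q$ through a stored true vertex, and the polygon lies on or below $H_A$. The combined bundle is therefore a current certificate. Lemma 3.2 gives the bound. □

*Proof of Theorem 4.1(2).* Take $M=0$, so that the largest score in configuration $(u,v)$ is below $A_u$. Partition the columns of each group into consecutive triples. We use only vectors $v$ that are constant on every triple and equal to $1$ on the first. A triple is *active* if its value is $1$. A *$u$-arc* is an arc $p_j+q_{u,j'}$ with $j$ and $j'$ in the same triple.

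**Step 1: in configuration $(u,v)$, a certificate contains a $u$-arc of every active triple.**

Let $j$ be the middle column of the triple. Write a witness for $z_j$ as $p'+q'$, using signed counts from the center, and let $s$ be the slope of its line. A box is a product, so $p'$ and $q'$ maximize $h-sa$ over their respective ranges. Let $\eta_P,\eta_Q\ge0$ be the amounts by which $p_j$ and $q_{u,j}$ fall short of these maxima.

The line passes $\eta_P+\eta_Q$ above $z_j$, and at that point $E_{y_j}\le0$. By Lemma 4.1(1), $(y_j-\frac12)(\eta_P+\eta_Q)\le3$.

Suppose that $q_{u,j'}$ lies strictly between $q_{u,j}$ and $q'$, where $j'=j\pm1$. Then it lies on or below the segment from $q_{u,j}+(0,\eta_Q)$ to $q'$.

The arc $p_j+q'$ belongs to the box and so is nonempty. Hence $p_{j'}+q'$ is an arc, possibly empty. By Lemma 4.1(2), or trivially if the arc is empty, both it and $p_{j'}+q_{u,j}$ have $E_{y_{j'}}\le-18$. On the other hand, $E_{y_{j'}}(z_{j'})\ge-3$. Since $(y_{j'}-\frac12)\eta_Q\le4$, both ends of the segment satisfy
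$$L_{y_{j'}}\le L_{y_{j'}}(q_{u,j'})-11.$$
The segment thus passes strictly below $q_{u,j'}$, a contradiction. The same argument applies to $p'$. So the witness is a $u$-arc of the triple.

**Step 2: a bundle serves at most one row.**

Say that a bundle *serves* $u$ if it contains a $u$-arc and is current in some configuration $(u,v)$. Suppose that it also serves $u'\ne u$, in configuration $(u',v')$. Take from it a $u$-arc in group $g$ and a $u'$-arc in group $g'$. Between the two configurations, the difference of their heights changes by
$$50(u-u')(g-g')+160|u-u'|+\theta,\qquad|\theta|\le4,$$
where $\theta$ comes from the four floors and from $v,v'$. The first two terms sum to at least $10$ in absolute value. The bundle cannot be current in both configurations.

**Step 3: counting.**

Use the streams of Lemma 4.2, padded to $m$ slides. Suppose that all of them have merge cost at most $B$. We may assume $B\le k^6$. By Step 2, for each stream some row $u$ is served by at most $B/k$ of the merged bundles.

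The *trace* of a bundle is its set of $u$-arcs, with their recorded heights up to a common shift. A free bundle has at most three $u$-arcs. If a merged bundle serves $u$, each of its two operands either serves $u$ or has an empty trace. Height differences in a current bundle are integers of size $O(m)$. The trace of each merged bundle serving $u$ can therefore be described from earlier ones with $O(\log k)$ bits.

Record $u$, these descriptions, and, for each round $i$, the trace used for the certificate in configuration $(u,v^i)$. This takes $O((B/k+R)\log k)$ bits.

The record determines every $v^i$. In configuration $(u,v^i)$, the height of a $u$-arc is a known number if its triple is active, and one less otherwise. By Step 1, the trace contains an arc of the first triple, which fixes the shift. It also contains an arc of every other active triple. So a triple is active exactly when the trace contains one of its arcs at the larger height.

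There are $2^{R(k^2/3-1)}$ possible sequences of vectors. Hence $B=\Omega(Rk^3/\log k)=\Omega(m^{6/5}/\log m)$. □

*Proof of Theorem 4.2.* We may assume $\nu<1/5$. Take a multiple $k=\Theta(N^c)$ of $3$ and $m=100K^4k^5$. Choose $c>0$ so small that $R$, the time to construct an instance, and the term $m^{O(1)}$ are all $O(N)$. Cut the matrix into $O(N^2/k^3)$ submatrices of size $k\times k^2$, padding with zeros, and run one stream for each.

By Lemmas 4.1 and 4.2, one round multiplies a submatrix by a vector: in configuration $(u,v)$, compare $m\phi^2/2$ with $A_u$. After every $R$ rounds, feed in the ordered initial window again. This costs $O(k^2)$ slides per vector on average. The total time, including that for combining the answers, is
$$O\!\left(\frac{N^2}{k^3}\cdot N\cdot k^2\cdot k^{1-5\nu}\right)=O\!\left(N^{3-5c\nu}\right).\qquad\square$$
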